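# Robust Subspace Tracking without Outlier Detection: Global Convergence under the Oracle's Identifiability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust trackers such as PETRELS-ADMM locate the outliers in each vector and then treat them as missing entries. When most entries are corrupted, locating them can be impossible. We prove that it is also unnecessary. An adversary who knows the subspace and the whole past may choose the positions and values of additive outliers, provided that it cannot predict the next signal exactly. On the positions we impose one spectral gap condition. If the gap vanishes, even an oracle that is told the positions cannot identify the subspace. For every fixed rank and positive gap, we give a polynomial-time tracker that needs no initialization and observes a number $m$ of entries per vector that need not grow with the dimension $n$. Its error bound halves every $O((n/m)\log n)$ vectors until it reaches $O(\sigma+\delta(n/m)\log n)$, where $\sigma$ is the noise level and $\delta$ is the drift. This final error is minimax optimal in $n,m,\sigma,\delta$. The outlier density may be any constant below one.

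*Index Terms*: Robust subspace tracking, missing data, dense outliers, identifiability, global convergence.

## I. Introduction

Subspace tracking estimates the low-dimensional subspace underlying a data stream. PETRELS [1] and GROUSE [2] do so from incomplete vectors, and GRASTA [3] also handles outliers. Thanh, Dung, Trung and Abed-Meraim [4] proposed a reduction between the two settings: their PETRELS-ADMM detects the corrupted entries, deletes them, and updates the subspace from the rest. Its analysis concerns the convergence of a cost function and does not bound the distance to the true subspace.

This reduction raises a basic question. *Are outliers really no more harmful than missing entries?* For a single vector they are more harmful, since a corrupted majority may look exactly like another vector of the subspace. We show that, for learning the subspace from a stream, the same identifiability condition suffices in both cases.

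### A. Related Works

The guarantees for NORST and its missing-data variants [5] allow a fraction $O(1/(\mu r))$ of corrupted entries per vector, where $r$ is the rank and $\mu$ the coherence. They need an initial estimate when outliers are present.

In the batch setting, convex programs tolerate outlier densities close to one [6], even with $O(n\,\mathrm{polylog}\,n)$ observed entries [7]. These results assume random positions and independent symmetric signs. The oblivious-outlier result of [8] likewise assumes independent symmetric entries. Such models exclude persistent biases, occlusions and structured interference.

The closest method is R2PCA [9], which applies random consensus [10] to uncorrupted $(r+1)\times(r+1)$ blocks and joins the pieces. It needs repeated joint observations of the same $r+1$ coordinates. With $m$ of $n$ entries observed, a given set of $r+1$ coordinates appears only about once in $(n/m)^{r+1}$ vectors.

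### B. Contributions

Theorem 1 gives global linear convergence with no randomness in the outlier positions and, for additive outliers, none in their values. The true value need not be the most frequent reading, and two given coordinates need never be clean together. To our knowledge, no earlier tracking or completion guarantee covers this setting. Theorem 2 shows that a gap is necessary and that the tracking rate is optimal.

The main idea is to estimate the *joint histogram* of the residuals of $r+1$ coordinates that may never be observed together, and to run consensus on that histogram. Several tools are borrowed. Replacing a sparse sample by a bounded dense array is the idea of weak regularity and dense model theorems [11], [12]. We do this online with matrix exponential weights [13]. Joining local pieces through a common null space appears in [14], [15], and the final selection rule is Lepski's [16].

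The constants are very large and grow exponentially with the rank. The result establishes what is possible in polynomial time and is not a practical replacement for [4].

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{2,\infty}$ is the largest row norm. The $i$-th row of $\mathbf U$ is $\mathbf u_i^\top$. A set or tuple used as a subscript selects rows.

## II. Problem Formulation and Main Results

### A. Data Model and Assumptions

At time $t$ we observe the entries indexed by $\Omega_t\subset[n]$ of
$$\mathbf y_t=\mathbf U_t\mathbf w_t+\mathbf s_t+\mathbf n_t\in\mathbb R^n .$$
Here $\mathbf U_t\in\mathbb R^{n\times r}$ is an unknown deterministic basis, $\mathbf s_t$ contains the outliers, and $\mathbf n_t$ is noise. The unknown *clean set* is $\mathcal C_t=\{i:\mathbf s_t(i)=0\}$.

Let $\mathcal F_{t-1}$ be the entire past, including the tracker's random choices. The triple $(\mathbf w_t,\mathbf s_t,\mathbf n_t)$ may depend on it arbitrarily, subject to the assumptions below. Fix $\mu,\kappa\ge1$ and $0<\beta\le1$, and put $R=\sqrt{\mu r}$.

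**(A-1)** $\mathbf U_t^\top\mathbf U_t=n\mathbf I$, $\ \|\mathbf U_t\|_{2,\infty}\le R$, $\ \|\mathbf U_{t+1}-\mathbf U_t\|_{2,\infty}\le\delta$, and $\|\mathbf n_t\|_\infty\le\sigma$.

**(A-2)** $\Omega_t$ is a uniformly random $m$-subset of $[n]$, independent of $(\mathcal F_{t-1},\mathbf w_t,\mathbf s_t,\mathbf n_t)$.

**(A-3)** The outliers do not cancel the signal. For all $x>0$ and all $\mathbf c$ with at most $r+1$ nonzero entries,
$$\|\mathbf U_t^\top\mathbf c\|\cdot\mathbb P\big(|\mathbf c^\top(\mathbf U_t\mathbf w_t+\mathbf s_t)|\le x\ \big|\ \mathcal F_{t-1}\big)\le\kappa x .$$

Time is divided into windows of length $T$. In a window $\{t_0+1,\dots,t_0+T\}$, write $\mathbf U=\mathbf U_{t_0}$ and
$$\operatorname{res}_t(\mathbf v)=\min_{\mathbf x}\|\mathbf v_{\mathcal C_t}-\mathbf U_{\mathcal C_t}\mathbf x\|^2 .$$
This is the least-squares cost that a tracker would assign to $\mathbf v$ if it knew the clean set. Call $t$ *informative* if $\|\mathbf w_t\|\le\kappa$ and $\mathbf U_{\mathcal C_t}^\top\mathbf U_{\mathcal C_t}\succeq\beta n\mathbf I$. The last assumption concerns the realized window.

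**(A-4)** For every $\mathbf v\in\mathbb R^n$,
$$\frac1T\sum_{t\ \mathrm{informative}}\operatorname{res}_t(\mathbf v)\ \ge\ \beta\operatorname{dist}(\mathbf v,\operatorname{range}\mathbf U)^2 .$$

Errors are measured by the row-wise distance between projectors,
$$D(\widehat{\mathbf U},\mathbf U)=n^{-1/2}\|\widehat{\mathbf U}\widehat{\mathbf U}^\top-\mathbf U\mathbf U^\top\|_{2,\infty}.$$
For bases normalized as in (A-1), it dominates the Frobenius distance between the orthogonal projectors.

### B. Examples

*Additive outliers.* Suppose that, given $\mathcal F_{t-1}$ and $\mathbf s_t$, the projection of $\mathbf w_t$ on every unit vector has density at most $\kappa_0$. Then (A-3) holds for $\kappa\ge2\kappa_0$, whatever $\mathbf s_t$ is. For instance, $\mathbf w_t$ may be autoregressive with a nondegenerate Gaussian innovation, and the adversary may know everything except the current innovation and mask.

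*Occlusions.* Suppose that the adversary instead selects entries and replacement values, with the same density condition given its choices. Suppose also that each replacement receives an independent perturbation of density at most $\kappa_0$. Split $\mathbf c=\mathbf c'+\mathbf c''$ into its unreplaced and replaced parts. The probability in (A-3) is at most $2\kappa_0x/\max\{\|\mathbf U_t^\top\mathbf c'\|,\|\mathbf c''\|_\infty\}$. Hence (A-3) holds for $\kappa\ge2\kappa_0(1+(r+1)R)$.

*A moving clean region.* Partition $[n]$ into $k$ equal groups, each with Gram matrix at least $\lambda n\mathbf I$. Suppose that $\|\mathbf w_t\|\le\kappa$, that only two consecutive groups are clean at a time, and that each consecutive pair takes a fraction at least $\pi_0$ of the window. The outlier density is $1-2/k$.

Let $\mathbf x_l$ be the fit of $\mathbf v$ on the $l$-th pair, with residual norm $\epsilon_l$. The shared group gives $\sqrt{\lambda n}\|\mathbf x_l-\mathbf x_{l+1}\|\le\epsilon_l+\epsilon_{l+1}$. Therefore $\|\mathbf v-\mathbf U\mathbf x_1\|^2\le10k^2\lambda^{-1}\sum_l\epsilon_l^2$, and (A-4) holds with $\beta=\pi_0\lambda/(10k^2)$.

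### C. Main Results

Set
$$M=\lceil\kappa(100\mu r/\beta)^r\rceil,\qquad C=M^{160r},\qquad T=\lceil C(n/m)\log n\rceil .$$

**Theorem 1.** *Let $m\ge C$ and $K\ge1$. Let $t\ge KT$ be the end of a window, and suppose that (A-1)–(A-3) hold from time $t-KT$ to time $t$. Outside an event of probability $Kn^{-10}$, if the last $K$ windows satisfy (A-4), then the algorithm of Section III returns $\widehat{\mathbf U}_t$ with*
$$D(\widehat{\mathbf U}_t,\mathbf U_t)\le3R\,2^{-K}+3M^{16}(\sigma+\delta T).\tag{1}$$
*The algorithm uses $r,\mu,\kappa,\beta$, but not $\sigma$ or $\delta$. Its cost per window is $KM^{O(r^2)}n^{O(1)}$, with an absolute exponent of $n$.*

We count eigendecompositions and convex quadratic programs as exact polynomial-time operations.

With $r,\mu,\kappa,\beta$ fixed and $\sigma=\delta=0$, accuracy $\tau$ takes $O(n\log n\log(1/\tau))$ observed entries. Nothing is assumed before time $t-KT$, so (1) also describes recovery after an abrupt change.

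**Theorem 2.**

*(a) Let $\mathbf U^\top\mathbf U=n\mathbf I$, and fix any sets $\mathcal C_t$ with $\operatorname{rank}\mathbf U_{\mathcal C_t}=r$. Suppose that some $\mathbf v\notin\operatorname{range}\mathbf U$ has $\operatorname{res}_t(\mathbf v)=0$ for all $t$. Then $\operatorname{range}\mathbf U$ and a different subspace can generate identical streams $(\mathbf y_t)$ with these clean sets. Both models satisfy (A-1)–(A-3) for some $\mu,\kappa$, with $\sigma=\delta=0$.*

*(b) Let $n$ be a large multiple of $2r$, $m\le n/2$, and $t\ge(n/m)\log n$. Take $\mu=2$, $\beta=1$, and $\kappa$ large enough in terms of $r$. For every estimator with $\widehat{\mathbf U}_t^\top\widehat{\mathbf U}_t=n\mathbf I$, there is an outlier-free model satisfying (A-1)–(A-4) in which*
$$D(\widehat{\mathbf U}_t,\mathbf U_t)\ge c\min\{1,\ \sigma+\delta(n/m)\log n\}$$
*with probability at least $1/4$. Here $c>0$ is absolute.*

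A condition such as (A-3) is also needed. Without it, the adversary could replace every other vector by a vector from a second subspace.

## III. Proposed Algorithm

### A. Refinement over One Window

The input is a scale $0<\rho\le R$ and a matrix $\widehat{\mathbf U}$ that is either zero or satisfies $\widehat{\mathbf U}^\top\widehat{\mathbf U}=n\mathbf I$. Put
$$\eta=M^{-13},\quad q=\lfloor m/3\rfloor/n,\quad S=\lceil C\log n\rceil,\quad \mathcal G=M^{-15}\mathbb Z\cap[-M^2,M^2].$$

From $\Omega_t$ we extract three independent samples: a uniform tuple $J_t\in[n]^r$ and two uniform $qn$-subsets $\Omega_t',\Omega_t''$. To do so, draw three such objects on $[n]$ and map the at most $m$ indices involved into $\Omega_t$ by a uniformly random injection. By (A-2), this leaves their joint law unchanged.

**Step 1: Rescaled residuals.** Define
$$\mathbf b_t\in\arg\min_{\|\mathbf b\|\le\kappa}\|(\mathbf y_t)_{J_t}-\widehat{\mathbf U}_{J_t}\mathbf b\|,\qquad \mathbf z_t=(\mathbf y_t-\widehat{\mathbf U}\mathbf b_t)/\rho .$$
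Round $\mathbf b_t$ to the nearest $\bar{\mathbf b}_t\in\mathcal G^r$. For $g\in\mathcal G$, let $\boldsymbol\chi_t^g(i)=1$ if $|\mathbf z_t(i)|\le M^2$ and $\mathbf z_t(i)$ rounds to $g$. Otherwise let $\boldsymbol\chi_t^g(i)=0$. Only the entries in $\Omega_t$ are known.

**Step 2: Filling.** For each $g$, start the window with $\mathbf B^g=\mathbf 0$. Let $\widetilde{\boldsymbol\chi}_t^g$ equal $\boldsymbol\chi_t^g/q$ on $\Omega_t'$ and zero elsewhere. At time $t$, compute
$$\mathbf f_t^g\in\arg\min_{\mathbf f\in[0,1]^n}(\widetilde{\boldsymbol\chi}_t^g-\mathbf f)^\top\exp(\mathbf B^g)(\widetilde{\boldsymbol\chi}_t^g-\mathbf f),$$
$$\mathbf B^g\leftarrow\mathbf B^g+\frac q{2n}(\widetilde{\boldsymbol\chi}_t^g-\mathbf f_t^g)(\widetilde{\boldsymbol\chi}_t^g-\mathbf f_t^g)^\top .$$

**Step 3: Histograms.** At the end of the window, draw $S$ independent uniform tuples $I=(i_1,\dots,i_r)\in[n]^r$. We call them *anchors* and count them with multiplicity. For every row $i$, anchor $I$ and *cell* $\omega=(g_0,\dots,g_r,\mathbf b)\in\mathcal G^{2r+1}$, compute
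$$\widehat H_{iI}(\omega)=\frac1T\sum_t\frac{\mathbb 1\{i\in\Omega_t''\}}q\,\mathbb 1\{\bar{\mathbf b}_t=\mathbf b\}\,\boldsymbol\chi_t^{g_0}(i)\prod_{l=1}^r\mathbf f_t^{g_l}(i_l).\tag{2}$$

**Step 4: Consensus.** For a pair $(i,I)$ and $\mathbf a\in\mathbb R^r$, put $\mathbf d=(\widehat{\mathbf u}_i-\widehat{\mathbf U}_I^\top\mathbf a)/\rho$. Call $\mathbf a$ *admissible* if $1+\|\mathbf a\|_1+\|\mathbf d\|_1\le M^2$, and define
$$\Gamma(\mathbf a)=\Big\{\omega:\ \Big|g_0-\sum_la_lg_l+\mathbf d^\top\mathbf b\Big|\le2\eta\Big\}.$$
This set is constant on each face of an arrangement of $M^{O(r)}$ hyperplanes in $\mathbb R^r$. Its $M^{O(r^2)}$ possible values can therefore be listed by linear programming. Choose one admissible representative for each value attained by an admissible vector, using a rule that depends only on $(\widehat{\mathbf U},\rho,i,I)$.

If some representative has total mass $\widehat H_{iI}(\Gamma(\mathbf a))\ge3M^{-7}$, call $(i,I)$ *linked* and denote one such representative by $\mathbf a_{iI}$.

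**Step 5: Joining.** Let $N_I$ be the set of rows linked to $I$, and let $\mathbf A_I$ have rows $\mathbf a_{iI}^\top$, $i\in N_I$. *Keep* $I$ if $\mathbf A_I^\top\mathbf A_I\succeq(n/M)\mathbf I$. Define $\mathbf L\succeq\mathbf 0$ by
$$\mathbf v^\top\mathbf L\mathbf v=\frac1S\sum_{I\ \mathrm{kept}}\operatorname{res}_I(\mathbf v),\qquad\operatorname{res}_I(\mathbf v)=\min_{\mathbf x}\|\mathbf v_{N_I}-\mathbf A_I\mathbf x\|^2 .$$
Let $\mathbf V$ consist of orthonormal eigenvectors for its $r$ smallest eigenvalues. Let row $i$ of $\mathbf W$ be the average of $\mathbf a_{iI}^\top\mathbf A_I^\dagger\mathbf V_{N_I}$ over the kept anchors linked to $i$.

Return a basis $\widehat{\mathbf U}^+$ of $\operatorname{range}\mathbf W$ with Gram matrix $n\mathbf I$. If an average is empty or $\operatorname{rank}\mathbf W<r$, return zero.

### B. Tracking

Put $\rho_j=2^{-j}R$. Maintain estimates $\widehat{\mathbf U}^{(0)},\dots,\widehat{\mathbf U}^{(K)}$, all initially zero, and keep $\widehat{\mathbf U}^{(0)}=\mathbf 0$ throughout. In each window, obtain the new $\widehat{\mathbf U}^{(j)}$ by refining the previous window's $\widehat{\mathbf U}^{(j-1)}$ at scale $\rho_{j-1}$.

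Output the new $\widehat{\mathbf U}^{(j)}$ with the largest $j$ such that
$$D(\widehat{\mathbf U}^{(j)},\widehat{\mathbf U}^{(l)})\le2\rho_l\quad\text{for all }l\le j.\tag{3}$$

## IV. Convergence Analysis

Fix a window and condition on its past. In the three lemmas we assume (A-1)–(A-3) and
$$D(\widehat{\mathbf U},\mathbf U)\le\rho,\qquad\xi:=\sigma+\delta T\le M^{-16}\rho.\tag{4}$$
We repeatedly use the following consequences of the parameter choices:
$$M\ge100\mu r^2\kappa/\beta,\quad|\mathcal G|^{2r+1}\le M^{54r}\le n,\quad qn\ge C/4,\quad qT\ge\tfrac14C\log n,\quad C\log n\le T\le n^2 .$$

The histogram that complete observation would provide is
$$H_{iI}(\omega)=\frac1T\sum_t\mathbb 1\{\bar{\mathbf b}_t=\mathbf b\}\,\boldsymbol\chi_t^{g_0}(i)\prod_{l=1}^r\boldsymbol\chi_t^{g_l}(i_l).$$
Call $(i,I)$ *faithful* if $\sum_\omega|\widehat H_{iI}(\omega)-H_{iI}(\omega)|\le M^{-7}$. Call $I$ *regular* if $\mathbf U_I$ is invertible and $\|\mathbf U_I^{-1}\|\le M$.

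Let $\varphi(i,I)$ be the fraction of times in the window that are informative and satisfy $\{i\}\cup I\subset\mathcal C_t$. For a linked pair, put $\Delta_{iI}=\|\mathbf u_i-\mathbf U_I^\top\mathbf a_{iI}\|$.

**Lemma 1.** *With probability at least $1-n^{-11}$, every row forms an unfaithful pair with at most $M^{-14}S$ anchors.*

**Lemma 2.** *With probability at least $1-n^{-11}$, the following hold.*

- *(P-1) Every linked pair has $\Delta_{iI}\le M^2\rho$.*
- *(P-2) Every faithful linked pair has $\Delta_{iI}\le\nu:=M^{-5}\rho$.*
- *(P-3) Every faithful pair with $I$ regular and $\varphi(i,I)\ge M^{-5}$ is linked.*
- *(P-4) For every informative $t$, at least $S/(2M)$ anchors are regular and contained in $\mathcal C_t$.*

**Lemma 3.** *If (A-4) and the conclusions of Lemmas 1 and 2 hold, then $D(\widehat{\mathbf U}^+,\mathbf U)\le\rho/4$.*

*Proof of Theorem 1.* By Proposition 3, the subspace moves by at most $2R\delta T\le\rho/4$ in the distance $D$ during a window. Under (4), a successful refinement therefore has error at most $\rho/2$ at the end of the window. Also, $D(\mathbf 0,\mathbf U)\le\rho_0$ always holds.

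Let $j_*$ be the largest $j\le K$ such that $j=0$ or $\rho_{j-1}\ge M^{16}\xi$. We need the refinements of levels $1,\dots,j_*$ to succeed whenever they contribute to an estimate at time $t$.

We first bound the failure probability. Each refinement fails with probability at most $2n^{-11}$, and at most $K(K+1)/2$ of them are involved. If $K<n$, the total is at most $Kn^{-10}$. For larger $K$ we may assume $K\le n^{10}$, since the claim is otherwise empty. The proofs below in fact give failure probability at most $n^{-21}$ in each of Lemmas 1 and 2, so the total is again at most $K(K+1)n^{-21}\le Kn^{-10}$.

On the remaining event, induction gives $D(\widehat{\mathbf U}^{(j)},\mathbf U_t)\le\rho_j$ for all $j\le j_*$. Thus $j_*$ satisfies (3), and the selected index is at least $j_*$. By (3) and the triangle inequality, the output has error at most
$$3\rho_{j_*}\le3\max\{\rho_K,M^{16}\xi\}.$$
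The cost bound follows from the description of the steps. ∎

## V. Proof of Lemma 1

Put $\varepsilon=M^{-76r}$.

*Stage I: The filled arrays are spectrally accurate.*

Fix $g$ and omit it from the notation. Let $\mathbf X,\widetilde{\mathbf X},\mathbf F$ be the $n\times T$ matrices with columns $\boldsymbol\chi_t,\widetilde{\boldsymbol\chi}_t,\mathbf f_t$. Let $\mathbf B_t$ be the value of $\mathbf B$ after time $t$.

The indicator vector of a uniform $qn$-subset has covariance
$$q(1-q)\tfrac n{n-1}(\mathbf I-\mathbf 1\mathbf 1^\top/n)\preceq q\mathbf I .$$
Given the past, the current data and $J_t$, the vector $\widetilde{\boldsymbol\chi}_t$ therefore has mean $\boldsymbol\chi_t$ and covariance at most $\mathbf I/q$.

Put $\mathbf h_t=\widetilde{\boldsymbol\chi}_t-\mathbf f_t$. Both terms are nonnegative, so $\|\mathbf h_t\|^2\le n/q+n\le2n/q$. Proposition 4 and the inequality $e^x\le1+2x$ on $[0,1]$ give
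$$\operatorname{tr}e^{\mathbf B_t}\le\operatorname{tr}e^{\mathbf B_{t-1}}+\frac qn\,\mathbf h_t^\top e^{\mathbf B_{t-1}}\mathbf h_t .$$
The vector $\boldsymbol\chi_t$ is feasible in Step 2. Hence the last quadratic form is at most its value at $\widetilde{\boldsymbol\chi}_t-\boldsymbol\chi_t$, whose conditional mean is at most $q^{-1}\operatorname{tr}e^{\mathbf B_{t-1}}$.

At the end of the window we thus have $\mathbb E\operatorname{tr}e^{\mathbf B}\le n(1+1/n)^T\le ne^{T/n}$. By Markov's inequality, except with probability $n^{-24}$,
$$\|\widetilde{\mathbf X}-\mathbf F\|^2=\frac{2n}q\|\mathbf B\|\le nT\Big(\frac2{qn}+\frac{50\log n}{qT}\Big)\le\frac{208\,nT}{C}\le\frac{\varepsilon^2nT}4 .$$
The same argument with $\mathbf f_t$ replaced by $\boldsymbol\chi_t$ bounds $\|\widetilde{\mathbf X}-\mathbf X\|$. Consequently, except with probability $2n^{-23}$,
$$\|\mathbf F^g-\mathbf X^g\|\le\varepsilon\sqrt{nT}\quad\text{for all }g.\tag{5}$$

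*Stage II: Spectral accuracy controls the histograms.*

Let $H^\circ_{iI}$ be (2) without the factor $\mathbb 1\{i\in\Omega_t''\}/q$. The remaining factors at time $t$ lie in $[0,1]$ and are determined before $\Omega_t''$ is revealed. Proposition 1 with $b=1/q$ gives
$$|\widehat H_{iI}(\omega)-H^\circ_{iI}(\omega)|\le\varepsilon\quad\text{for all }i,\ I\in[n]^r,\ \omega,\tag{6}$$
except with probability $2n^{r+2}e^{-qT\varepsilon^2/3}\le n^{-23}$.

Fix a window for which (5) and (6) hold, a row $i$, and a cell $\omega$. Replacing the factors $\mathbf f$ by $\boldsymbol\chi$ one at a time writes $H^\circ_{iI}(\omega)-H_{iI}(\omega)$ as a sum of $r$ terms
$$\frac1T\big[(\mathbf F^{g_l}-\mathbf X^{g_l})\mathbf p\big](i_l),$$
where $\mathbf p\in[0,1]^T$ does not depend on $i_l$. For uniform $i_l$, (5) and the Cauchy–Schwarz inequality bound the mean absolute value of each term by $\varepsilon$.

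Summing over the cells and applying Markov's inequality, we find that a uniform $I$ is unfaithful with $i$ with probability at most
$$M^7(r+1)\varepsilon M^{54r}\le\tfrac12M^{-14}.$$
The anchors are independent of the window. Proposition 1 with deviation $M^{-14}/2$, and a union bound over $i$, give the conclusion. The total failure probability is below $n^{-21}$. ∎

## VI. Proof of Lemma 2

Let $\mathbf G=\widehat{\mathbf U}^\top\mathbf U/n$, so that $\|\mathbf G\|\le1$. Multiplying $\widehat{\mathbf U}\widehat{\mathbf U}^\top-\mathbf U\mathbf U^\top$ on the right by $\mathbf U/n$ and by $\widehat{\mathbf U}/n$ gives
$$\|\mathbf U-\widehat{\mathbf U}\mathbf G\|_{2,\infty}\le\rho,\qquad\|\widehat{\mathbf U}-\mathbf U\mathbf G^\top\|_{2,\infty}\le\rho.\tag{7}$$
These bounds also hold when $\widehat{\mathbf U}=\mathbf 0$.

To $(i,I,\mathbf a)$ associate $\mathbf c=\mathbf e_i-\sum_la_l\mathbf e_{i_l}$, where the $\mathbf e_i$ are the standard basis vectors. Then $\mathbf U^\top\mathbf c=\mathbf u_i-\mathbf U_I^\top\mathbf a$ and $\widehat{\mathbf U}^\top\mathbf c=\rho\mathbf d$. Moreover,
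$$\mathbf c^\top\mathbf y_t/\rho=\mathbf z_t(i)-\sum_la_l\mathbf z_t(i_l)+\mathbf d^\top\mathbf b_t .$$
For admissible $\mathbf a$ and residuals in $[-M^2,M^2]$, rounding changes the right side by at most $M^2M^{-15}=\eta$. This yields two claims.

- **(C-1)** Every time counted by $H_{iI}(\Gamma(\mathbf a))$ satisfies $|\mathbf c^\top\mathbf y_t|\le3\eta\rho$.
- **(C-2)** Every time with $|\mathbf c^\top\mathbf y_t|\le\eta\rho$ and $|\mathbf z_t|\le M^2$ on $\{i\}\cup I$ is counted.

**(P-1)** By (7) and admissibility, $\|\mathbf U^\top\mathbf c\|\le\rho\|\mathbf d\|+\rho\|\mathbf c\|_1\le M^2\rho$.

**(P-2)** Accounting for noise and drift in (A-3) gives
$$\|\mathbf U^\top\mathbf c\|\cdot\mathbb P(|\mathbf c^\top\mathbf y_t|\le3\eta\rho\mid\mathcal F_{t-1})\le\kappa(3\eta\rho+\sigma\|\mathbf c\|_1)+\delta T\|\mathbf c\|_1\le4\kappa\eta\rho.\tag{8}$$

Over all $i$ and $I\in[n]^r$ there are at most $n^{r+1}2^{M^{54r}}$ representatives, and they are determined before the window. Apply Proposition 1 to each of them. Except with probability $n^{-23}$, the empirical frequency of each event in (8) exceeds its average conditional probability by at most $M^{-7}$.

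For a faithful linked pair, $H_{iI}(\Gamma(\mathbf a_{iI}))\ge2M^{-7}$. By (C-1), the average conditional probability is then at least $M^{-7}$. Now (8) gives $\Delta_{iI}\le4\kappa M^7\eta\rho\le M^{-5}\rho$.

**(P-3)** Let $t$ be informative, and suppose that $J_t$ is regular and contained in $\mathcal C_t$. For $j\in\mathcal C_t$,
$$|\mathbf y_t(j)-\mathbf u_j^\top\mathbf w_t|\le\kappa\xi.\tag{9}$$
Together with (7), this gives
$$|\mathbf y_t(j)-\widehat{\mathbf u}_j^\top\mathbf G\mathbf w_t|\le2\kappa\rho,\qquad|\rho\mathbf z_t(j)-\mathbf u_j^\top(\mathbf w_t-\mathbf G^\top\mathbf b_t)|\le2\kappa\rho .$$

Since $\mathbf G\mathbf w_t$ is feasible in Step 1, the first bound implies $\|(\mathbf z_t)_{J_t}\|\le2\kappa\sqrt r$. The second bound and regularity then imply $\|\mathbf w_t-\mathbf G^\top\mathbf b_t\|\le4\kappa\sqrt rM\rho$. Using the second bound once more,
$$|\mathbf z_t(j)|\le2\kappa+4\kappa r\sqrt\mu\,M\le M^2\quad\text{for all }j\in\mathcal C_t.\tag{10}$$

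For regular $I$, take $\mathbf a^*=\mathbf U_I^{-\top}\mathbf u_i$, so that $\mathbf U^\top\mathbf c=\mathbf 0$. We have $\|\mathbf a^*\|_1\le r\sqrt\mu M$, and (7) gives $\|\mathbf d\|_1\le\sqrt r(1+\|\mathbf a^*\|_1)$. Thus $\mathbf a^*$ is admissible.

If also $\{i\}\cup I\subset\mathcal C_t$, then (9) gives $|\mathbf c^\top\mathbf y_t|\le M^2\kappa\xi\le\eta\rho$. By (10) and (C-2), time $t$ is counted by $H_{iI}(\Gamma(\mathbf a^*))$.

Condition on the past and the current data. At an informative time, Proposition 2 shows that $J_t$ is regular and contained in $\mathcal C_t$ with probability at least $1/M$. Proposition 1 and a union bound therefore give, except with probability $n^{-23}$,
$$H_{iI}(\Gamma(\mathbf a^*))\ge\varphi(i,I)/M-M^{-7}\quad\text{for all }i\text{ and regular }I .$$
Under the hypotheses of (P-3), the representative of $\Gamma(\mathbf a^*)$ has estimated mass at least $M^{-6}-2M^{-7}\ge3M^{-7}$. Hence the pair is linked.

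**(P-4)** Condition on the window. By Proposition 2, each anchor is regular and contained in a given informative $\mathcal C_t$ with probability at least $1/M$. Apply Proposition 1 with deviation $1/(2M)$, and take a union bound over the at most $n^2$ times. This fails with probability at most $n^{-23}$.

The total failure probability is below $n^{-21}$. ∎

## VII. Proof of Lemma 3

*Stage I: The matrix $\mathbf L$ inherits the oracle's gap.*

We show that, for all $\mathbf v$,
$$\mathbf v^\top\mathbf L\mathbf v\ge M^{-2}\big(12\operatorname{dist}(\mathbf v,\operatorname{range}\mathbf U)^2-2\|\mathbf v\|^2\big).\tag{11}$$
We may assume $\|\mathbf v\|=1$. In this stage, probabilities refer only to a uniform time $t$ in the window and an independent uniform choice $I$ among the $S$ anchors.

Let $\mathcal E$ be the event that $t$ is informative and that $I$ is regular and contained in $\mathcal C_t$. By (P-4) and (A-4),
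$$\mathbb E[\mathbb 1_{\mathcal E}\operatorname{res}_t(\mathbf v)]\ge\frac\beta{2M}\operatorname{dist}(\mathbf v,\operatorname{range}\mathbf U)^2.\tag{12}$$

Let $\mathcal B$ consist of the rows $i\in\mathcal C_t$ for which $(i,I)$ is unfaithful or $\varphi(i,I)<M^{-5}$. By Lemma 1 and the definition of $\varphi$, every $i$ satisfies
$$\mathbb P(\mathcal E,\ i\in\mathcal B)\le M^{-14}+M^{-5}\le2M^{-5}.$$
Summing over $i$, and using Markov's inequality for the second bound, we obtain
$$\mathbb E[\mathbb 1_{\mathcal E}\|\mathbf v_{\mathcal B}\|^2]\le2M^{-5},\qquad\mathbb P(\mathcal E,\ |\mathcal B|>M^{-3}n)\le2M^{-2}.\tag{13}$$

Consider $(t,I)\in\mathcal E$ with $|\mathcal B|\le M^{-3}n$, and put $\mathcal C'=\mathcal C_t\setminus\mathcal B$. By (P-3), $\mathcal C'\subset N_I$. Let $\mathbf A'$ consist of the corresponding rows of $\mathbf A_I$, and put $\widetilde{\mathbf U}=\mathbf A'\mathbf U_I$. By (P-2), $\|\widetilde{\mathbf U}-\mathbf U_{\mathcal C'}\|_{2,\infty}\le\nu\le M^{-4}$. Hence
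$$\sigma_{\min}(\widetilde{\mathbf U})\ge\sqrt{(\beta-\mu rM^{-3})n}-\nu\sqrt n\ge\tfrac12\sqrt{\beta n}.$$
Since $\|\mathbf U_I\|\le r\sqrt\mu$, we get $\sigma_{\min}(\mathbf A_I)^2\ge\beta n/(4\mu r^2)\ge n/M$. So $I$ is kept.

Let $\mathbf x$ minimize $\|\mathbf v_{\mathcal C'}-\widetilde{\mathbf U}\mathbf x\|$. The squared minimum is at most $\operatorname{res}_I(\mathbf v)$, and $\|\mathbf x\|^2\le4/(\beta n)$. Using this $\mathbf x$ in the definition of $\operatorname{res}_t$ gives
$$\sqrt{\operatorname{res}_t(\mathbf v)}\le\sqrt{\operatorname{res}_I(\mathbf v)}+\|\mathbf v_{\mathcal B}\|+\nu\sqrt n\|\mathbf x\|+R\sqrt{|\mathcal B|}\|\mathbf x\| .$$
The squares of the last two terms sum to at most $4\beta^{-1}(\nu^2+\mu rM^{-3})\le M^{-2}$. Therefore
$$\operatorname{res}_I(\mathbf v)\ge\tfrac14\operatorname{res}_t(\mathbf v)-\|\mathbf v_{\mathcal B}\|^2-M^{-2}.$$

Take expectations restricted to these pairs $(t,I)$. Using (12), (13) and $\operatorname{res}_t(\mathbf v)\le1$, we get
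$$\mathbf v^\top\mathbf L\mathbf v\ge\frac\beta{8M}\operatorname{dist}(\mathbf v,\operatorname{range}\mathbf U)^2-\tfrac12M^{-2}-2M^{-5}-M^{-2}.$$
Since $\beta\ge100/M$, this proves (11).

There are two consequences. Applying (11) on $(\operatorname{range}\mathbf U)^\perp$ shows that the $(r+1)$-th smallest eigenvalue of $\mathbf L$ is at least $M^{-2}$. Next, $\operatorname{dist}(\mathbf e_i,\operatorname{range}\mathbf U)^2\ge1-\mu r/n\ge1/2$, while $\operatorname{res}_I(\mathbf e_i)\le\mathbb 1\{i\in N_I\}$. Applying (11) to $\mathbf e_i$ thus shows that every row is linked to at least $M^{-2}S$ kept anchors.

*Stage II: The eigenvectors are accurate on average.*

By Lemma 1, (P-1) and (P-2), every row satisfies
$$\frac1S\sum_{I:\,i\in N_I}\Delta_{iI}^2\le\nu^2+M^{-14}(M^2\rho)^2=2\nu^2.\tag{14}$$
In particular, the error caused by false links shrinks in proportion to $\rho$.

Put $\Delta_I=\|\mathbf U_{N_I}-\mathbf A_I\mathbf U_I\|_F$. Summing (14) over the rows gives
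$$\operatorname{tr}(\mathbf U^\top\mathbf L\mathbf U)\le\frac1S\sum_I\Delta_I^2\le2n\nu^2.\tag{15}$$
With $\mathbf O=\mathbf V^\top\mathbf U$, the eigenvalue bound now yields
$$\|\mathbf V\mathbf O-\mathbf U\|_F\le\sqrt{2n}\,M\nu.\tag{16}$$

*Stage III: The output is accurate in every row.*

For a kept anchor, $\mathbf A_I^\dagger\mathbf A_I=\mathbf I$ and $\|\mathbf a_{iI}^\top\mathbf A_I^\dagger\|\le M^{5/2}/\sqrt n$. Hence
$$\|\mathbf a_{iI}^\top\mathbf A_I^\dagger\mathbf V_{N_I}\mathbf O-\mathbf u_i^\top\|\le\frac{M^{5/2}}{\sqrt n}\big(\|\mathbf V\mathbf O-\mathbf U\|_F+\Delta_I\big)+\Delta_{iI}.$$

Average over the at least $M^{-2}S$ kept anchors linked to $i$. By (14), (15) and the Cauchy–Schwarz inequality, the averages of $\Delta_{iI}$ and $\Delta_I$ are at most $\sqrt2M\nu$ and $\sqrt{2n}M\nu$. Together with (16),
$$\|\mathbf W\mathbf O-\mathbf U\|_{2,\infty}\le(2\sqrt2M^{7/2}+\sqrt2M)\nu\le M^4\nu=\rho/M\le\tfrac12 .$$
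By Proposition 3, $\mathbf W\mathbf O$ has rank $r$, so its range equals that of $\mathbf W$. The same proposition gives $D(\widehat{\mathbf U}^+,\mathbf U)\le8\mu r\rho/M\le\rho/4$. ∎

## VIII. Proof of Theorem 2

*Part (a).* After projecting and rescaling, we may assume that $\mathbf U^\top\mathbf v=\mathbf 0$ and $\|\mathbf v\|^2=n$. Obtain $\mathbf U'$ by rotating the first column of $\mathbf U$ toward $\mathbf v$ through a small positive angle. Then $\mathbf U'^\top\mathbf U'=n\mathbf I$, and the two ranges differ.

Since $\mathbf v_{\mathcal C_t}\in\operatorname{range}\mathbf U_{\mathcal C_t}$, we have $\mathbf U'_{\mathcal C_t}=\mathbf U_{\mathcal C_t}\mathbf G_t$ for some matrix $\mathbf G_t$. There are finitely many distinct clean sets, so a small enough angle ensures $\|\mathbf G_t-\mathbf I\|\le1/2$ for all $t$.

Let the $\mathbf w_t$ be independent and uniform on the unit ball, and put $\mathbf w_t'=\mathbf G_t^{-1}\mathbf w_t$. The two signals agree on $\mathcal C_t$. In both models, replace the other entries by the same independent uniform variables on $[0,1]$. The streams are then identical, and the clean sets are almost surely $\mathcal C_t$. Both models satisfy (A-3) by the occlusion example in Section II-B.

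*Part (b).* Let $\mathbf U^\circ$ contain $n/r$ copies of each row $\sqrt r\,\mathbf e_k^\top$, $k\in[r]$, and group equal rows into pairs. Give each pair an independent uniform sign. For $0\le\phi\le\pi/4$, form $\mathbf U(\phi)$ by multiplying the two rows of each pair by $\cos\phi\pm\sin\phi$ and $\cos\phi\mp\sin\phi$.

The Gram matrix remains $n\mathbf I$. Each row has norm at most $\sqrt{2r}$ and is $\sqrt{2r}$-Lipschitz in $\phi$. Take $\mathbf s_t=\mathbf 0$ and independent $\mathbf w_t$ uniform on the unit ball. Then (A-3) and (A-4) hold.

Comparing row norms of the two projectors gives $D(\widehat{\mathbf U},\mathbf U)\ge\big|\|\widehat{\mathbf u}_i\|-\|\mathbf u_i\|\big|$. If the sign of some pair is uniform given the observations, the error is therefore at least $\sqrt r\sin\phi$ with conditional probability at least $1/2$.

For the noise term, keep $\phi=\min\{\sigma/\sqrt{2r},\pi/4\}$ fixed and set $\mathbf n_t=(\mathbf U^\circ-\mathbf U(\phi))\mathbf w_t$. The observations do not depend on the signs.

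For the drift term, take no noise and put $L=\lfloor n\log n/(8m)\rfloor$. Keep $\phi=0$ until time $t-L$. Then increase it by $\delta/\sqrt{2r}$ per step, stopping at $\pi/4$. For large $n$, a given pair is unobserved throughout the last $L$ steps with probability at least
$$\Big(1-\frac m{n-1}\Big)^{2L}\ge e^{-4mL/n}\ge n^{-1/2}.$$
These $n/2$ events are pairwise negatively correlated, because conditioning on one pair being unobserved makes every other row more likely to be sampled. By Chebyshev's inequality, one of them occurs with probability at least $1/2$. The sign of the first such pair is uniform given the observations.

Use the construction with the larger final angle. The claimed bound holds with probability at least $1/4$ on average over the signs, and hence for some fixed choice of signs. ∎

## IX. Technical Propositions

**Proposition 1** (Freedman's inequality [17], specialized). *Let $X_1,\dots,X_N\in[0,b]$ be an adapted sequence whose conditional means $\bar X_k$, given the preceding history, are at most one. For $0<x\le1$,*
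$$\mathbb P\Big(\Big|\frac1N\sum_k(X_k-\bar X_k)\Big|>x\Big)\le2e^{-Nx^2/(3b)}.$$

Here the martingale differences are bounded by $b$, and their conditional variances sum to at most $Nb$.

**Proposition 2** (Regular tuples). *Suppose that $\|\mathbf U\|_{2,\infty}\le R$ and $\mathbf U_{\mathcal C}^\top\mathbf U_{\mathcal C}\succeq\beta n\mathbf I$. A uniform $I\in[n]^r$ is regular and contained in $\mathcal C$ with probability at least $1/M$.*

*Proof.* For a unit vector $\mathbf x$, the numbers $(\mathbf u_i^\top\mathbf x)^2$, $i\in\mathcal C$, are at most $\mu r$ and sum to at least $\beta n$. So at least $\beta n/(2\mu r)$ of them are at least $\beta/2$.

Draw the indices in order, each time taking $\mathbf x$ orthogonal to the previous rows. With probability at least $(\beta/(2\mu r))^r\ge1/M$, all indices lie in $\mathcal C$ and $|\det\mathbf U_I|\ge(\beta/2)^{r/2}$. In that case $\|\mathbf U_I^{-1}\|\le(r\sqrt\mu)^{r-1}(2/\beta)^{r/2}\le M$. ∎

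**Proposition 3** (Perturbation). *Let $\mathbf U^\top\mathbf U=n\mathbf I$, $\|\mathbf U\|_{2,\infty}\le R$ and $\|\mathbf Y-\mathbf U\|_{2,\infty}\le x$.*

1. *If $\mathbf Y^\top\mathbf Y=n\mathbf I$, then $D(\mathbf Y,\mathbf U)\le2Rx$.*
2. *If $x\le1/2$, then $\mathbf Y$ has rank $r$, and every basis $\widehat{\mathbf Y}$ of its range with Gram matrix $n\mathbf I$ satisfies $D(\widehat{\mathbf Y},\mathbf U)\le8R^2x$.*

*Proof.* The first claim follows from
$$\mathbf Y\mathbf Y^\top-\mathbf U\mathbf U^\top=(\mathbf Y-\mathbf U)\mathbf Y^\top+\mathbf U(\mathbf Y-\mathbf U)^\top,$$
together with $\|\mathbf Y-\mathbf U\|\le x\sqrt n$ and $R\ge1$.

For the second, the singular values of $\mathbf Y/\sqrt n$ lie in $[1-x,1+x]$. The rows of $\mathbf Y(\mathbf Y^\top\mathbf Y/n)^{-1/2}$ are therefore within $x+2x(R+x)\le4Rx$ of those of $\mathbf U$. Apply the first claim, noting that $D$ does not depend on the choice of normalized basis. ∎

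**Proposition 4** (Golden–Thompson inequality [18]). *For symmetric matrices $\mathbf A$ and $\mathbf B$, $\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf B})$.*
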